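# Data Dependent Hypothesis Classes with Linear Shatter Coefficient Need Not Compress

Claude

*Autonomous unpublished manuscript*

## Abstract

Cannon, Ettinger, Hush and Scovel (2002) control learning over a data dependent class through its shatter coefficient $S_{n/m}$, and note the lack of a general Sauer lemma for it. In their examples the coefficient is small because each classifier is specified by a few sample points, which we call anchors, and a member of a VC class. We show that this mechanism does not account even for linear coefficients. Among classes with $\limsup_m S_{n/m}/m\le\lambda$, the largest number of anchors needed is exactly $\max\{0,n+1-\lceil 1/\lambda\rceil\}$. In particular, one class has $S_{n/m}\le m+1$ for all $n\le m$ and needs the entire sample. For each $n$ and each compression rule that drops two of the $n$ points, there is a distribution on which, with high probability, this class contains a perfect classifier while the rule does essentially no better than guessing.

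We also construct a class with $S_{n/m}\le 3m+1$ that fits every realizable sample of a partial concept class of VC dimension one having no compression scheme of bounded size. With a sublinear coefficient this is impossible. If the example may depend on $n$, then $S_{n/2n}\le 2n^2+1$ is compatible with compression size of order $\log n$, the largest order possible in VC dimension one.

**Keywords:** Computational Learning Theory, Shatter Coefficient, Sample Compression, Partial Concept Classes, Secret Sharing

## 1. Introduction

VC theory rests on two facts. The shatter coefficient of a class controls its error deviance, and this coefficient is polynomial exactly when the VC dimension is finite. Building on Gat (1999), Cannon et al. (2002) carried the first fact over to classes chosen after the sample is seen. In their closing section they report finding no general counterpart of the second. Their examples suggest a candidate. A simple linear classifier is given by two sample points and a threshold, and a multi-sphere classifier by $q$ sample points and $q$ radii. Each time, a few sample points select a VC class, and a polynomial bound follows by counting. One may hope that all polynomial shatter coefficients arise in this way. The data dependent theory would then be a combination of VC theory with the sample compression of Littlestone and Warmuth (1986).

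For a fixed class, a polynomial shatter coefficient does imply compression of bounded size. This is the theorem of Moran and Yehudayoff (2016), whose bound was recently made nearly quadratic in the VC dimension by Cai et al. (2026). For data dependent classes, Foster et al. (2019) refined the deviance bound using Rademacher averages, which does not address what makes the coefficient small.

The closest negative results concern partial concept classes. Alon et al. (2021) found one of VC dimension one with no bounded compression, and Pabbaraju (2024, 2026) extended and sharpened their argument. These proofs proceed by counting: superpolynomially many classifiers are needed to fit the realizable samples on $m$ points. They therefore cannot apply to a problem that is fit by a class with polynomial shatter coefficient. Bourneuf et al. (2026) give a partial class that is fit by $m+1$ classifiers on any $m$ points but by no fixed VC class. Their class has Littlestone dimension one, so it compresses to a single point.

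We show that the candidate fails, and we locate the growth rate at which it starts to fail. Our first result concerns a given sample size $n$. If $S_{n/m}\le m/s+1$ for all $m\ge n$, then $s-1$ sample points may be discarded, and the remaining points select a VC class containing the data dependent class. We construct a class with this coefficient for which $s$ points cannot be discarded, however they are chosen. The obstruction is also statistical. On a suitable distribution, no compression rule that discards $s+1$ points has a noticeable advantage over guessing, although the data dependent class contains a perfect classifier. The same holds for PAC-Bayes posteriors of bounded divergence from a prior trained on the retained points.

In that example the sample does not reveal the target until it is nearly complete. Our second result shows that compression can fail even when the class must fit every realizable sample, of every size, from a learning problem of VC dimension one. A sublinear shatter coefficient forces such a problem to be fit by finitely many classifiers, while the coefficient $3m+1$ already allows unbounded compression size.

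All our examples use one device. Each point carries a few vectors, and a classifier enters the class when its basis vectors lie in the span of the vectors in the sample. Dimension bounds the shatter coefficient, and secret sharing prevents a small subsample from identifying the classifier. We borrow the tools from Shamir (1979) and from the span programs of Karchmer and Wigderson (1993).

Section 2 defines anchored classes and proves the upper bound on the number of anchors. Section 3 introduces span classes and proves the matching lower bound and its statistical form. Section 4 treats learning problems of VC dimension one. Section 5 discusses what follows for the framework.

## 2. Anchored data dependent classes

Let $Z=X\times\{0,1\}$ and $[n]=\{1,\dots,n\}$. A data dependent class $\mathcal C$ assigns to every sample $z_n\in Z^n$ a nonempty set $\mathcal C_{z_n}$ of classifiers $X\to\{0,1\}$. We write $u\subset z_m$ when every entry of the sequence $u$ occurs in $z_m$. The shatter coefficient of Cannon et al. is

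$$S_{n/m}(\mathcal C)=\sup_{z_m}\#\big\{(f(x_m(1)),\dots,f(x_m(m))) : f\in\mathcal C_{u},\ u\in Z^n,\ u\subset z_m\big\},$$

where $x_m$ is the unlabeled part of $z_m$. The class is $z$-symmetric if it ignores the order of the sample, and $z$-increasing if it grows with the sample.

Let $e$ and $\hat e$ denote generalization and empirical error. Their Theorem 3, with $m=2n$, reads

$$\mathcal P\Big(\sup_{f\in\mathcal C_{z_n}}|e(f)-\hat e(f)|>\epsilon\Big)\le 2S_{n/2n}(\mathcal C)\,e^{2\epsilon}e^{-n\epsilon^2/2}.\tag{1}$$

Our examples have countable $X$ and our data distributions have finite support, so measurability needs no attention.

**Definition 1** *A class $\mathcal C$ is $(k,d,b)$-anchored at sample size $n$ if there are nonempty classes $H_{u,\beta}$ of VC dimension at most $d$, indexed by $u\in Z^k$ and $\beta\in[b]$, such that for every $z_n$*

$$\mathcal C_{z_n}\subseteq\bigcup_{u\subset z_n}\ \bigcup_{\beta\in[b]}H_{u,\beta}.$$

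*The anchor number $a_n(\mathcal C)$ is the least $k$ for which this holds with some finite $d$ and $b$.*

Simple linear classifiers are $(2,1,2)$-anchored and $q$-sphere classifiers are $(q,q,1)$-anchored. When $d=0$ each $H_{u,\beta}$ is a single classifier. A compression scheme retaining at most $k$ points and at most $\ell$ bits is thus $(k,0,b)$-anchored with $b=(k+1)2^{\ell+1}$, where $\beta$ records the bits and the number of points retained.

With $\Phi_d(m)=\sum_{i\le d}\binom mi$, the Sauer lemma gives for every $(k,d,b)$-anchored class

$$S_{n/m}(\mathcal C)\le b\,m^k\,\Phi_d(m).\tag{2}$$

Our first theorem determines how much of a converse (2) has. The definition of $a_n$ is generous, since $d$ and $b$ may depend on $n$ in any way.

**Theorem 2** *Let $n\ge1$ and $0<\lambda<\infty$. Over all data dependent classes with $\limsup_{m\to\infty}S_{n/m}(\mathcal C)/m\le\lambda$, the maximum of $a_n(\mathcal C)$ is*

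$$\max\{0,\ n+1-\lceil 1/\lambda\rceil\}.$$

*It is attained by a class that is $z$-symmetric, $z$-increasing and independent of the labels.*

**Proof of the upper bound** Put $s=\min\{\lceil1/\lambda\rceil,n+1\}$ and $k=n+1-s$, so that $(s-1)\lambda<1$. For $u\in Z^k$ let $H_u$ be the union of $\mathcal C_{z_n}$ over all $z_n$ beginning with $u$. It suffices to bound the VC dimensions of the $H_u$ uniformly.

Suppose $H_u$ shatters $d$ points. Each of the $2^d$ dichotomies comes from a sample consisting of $u$ and $s-1$ further points. Collecting all of these points gives

$$S_{n/m_d}(\mathcal C)\ge2^d,\qquad m_d=k+d+(s-1)2^d.\tag{3}$$

As $d\to\infty$, the ratio $2^d/m_d$ tends to $1/(s-1)>\lambda$, or to infinity if $s=1$. Hence $d$ is bounded. ■

Under the explicit hypothesis $S_{n/m}\le m/s+1$ for all $m\ge n$, inequality (3) gives $2^d\le n+1+d$, and so $d\le\log_2(2n+2)$. The lower bound is proved in Section 3.1.

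## 3. Span classes

Let $\mathbb K$ be the algebraic closure of $\mathbb F_2$. It is countable and contains $\mathbb F_q$ whenever $q$ is a power of two.

**Definition 3** *Let $(f_j)_{j\in J}$ be a countable family of classifiers, let $s\ge1$, and let $E$ be the $\mathbb K$-vector space with basis $\{\delta_{j,i}:j\in J,\ i\in[s]\}$. Suppose each $x\in X$ carries at most $w$ vectors of $E$. The span class of width $w$ and block size $s$ assigns to $z_n$ the zero classifier together with every $f_j$ such that $\delta_{j,1},\dots,\delta_{j,s}$ lie in the span of the vectors carried by the points of $x_n$.*

**Lemma 4** *A span class is $z$-symmetric, $z$-increasing and independent of the labels. For all $n\le m$ it satisfies $S_{n/m}\le wm/s+1$.*

**Proof** The first assertion is immediate. The vectors carried by $m$ points span a space of dimension at most $wm$. Every index $j$ admitted by a subsample places $s$ basis vectors in this space, and distinct indices use disjoint sets of basis vectors. ■

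### 3.1 Coordinate classifiers

Fix $s$ and take $J=\{1,2,\dots\}$. Let $X$ consist of the pairs $x=(v,t)$, where $v\in E$ and $t$ is a binary sequence with finitely many ones. The point $(v,t)$ carries the single vector $v$, and $f_j(v,t)=t_j$. Call the resulting span class $\mathcal C^s$. By Lemma 4,

$$S_{n/m}(\mathcal C^s)\le m/s+1\qquad\text{for all }n\le m.$$

We now describe the hard distributions at a sample size $n\ge s$. Put $\ell=n-s$. Let $N$ be a large integer, $q$ a large power of two, and $E_0$ the $\mathbb F_q$-span of the $\delta_{j,i}$ with $j\le N$. For

$$\theta=(\sigma,a_1,\dots,a_\ell)\in[N]\times E_0^{\ell},$$

let $\mu_\theta$ be the law of the labeled point $((v,t),t_\sigma)$, where

$$v=\sum_{i=1}^{\ell}\xi_ia_i+\sum_{i=1}^s\zeta_i\delta_{\sigma,i}.$$

Here $(\xi,\zeta)$ is uniform on $\mathbb F_q^n$, and independently $t$ is uniform on $\{0,1\}^N$ and continued by zeros. The classifier $f_\sigma$ has error zero. We draw $\theta$ uniformly and then draw points independently from $\mu_\theta$.

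**Lemma 5** *(i) For every $\theta$, we have $f_\sigma\in\mathcal C^s_{z_n}$ with probability at least $1-1/(q-1)$.*

*(ii) For $k\le\ell$, the joint law of $\sigma$ and $k$ unlabeled points is within total variation distance $1/(q-1)$ of the uniform law on $[N]\times(E_0\times\{0,1\}^N)^k$.*

**Proof** A uniform square matrix over $\mathbb F_q$ is singular with probability at most $\sum_{i\ge1}q^{-i}=1/(q-1)$. If the $n\times n$ matrix of coefficients $(\xi,\zeta)$ of the sample is invertible, each $\delta_{\sigma,i}$ is a linear combination of the sampled vectors. This proves (i).

For (ii) we may take $k=\ell$. Fix $\sigma$, the sequences $t$ and all coefficients, and suppose that the $\ell\times\ell$ matrix of coefficients $\xi$ is invertible. The map from $(a_1,\dots,a_\ell)$ to the $\ell$ sampled vectors is then a bijection of $E_0^\ell$, so these vectors are uniform. Invertibility is independent of $\sigma$ and of the sequences $t$. Conditionally on it, the joint law is therefore exactly uniform. ■

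For a $(k,d,b)$-anchored class, define an *address* to be a choice of $k$ positions in $[n]$, a label for each, and a value of $\beta$. There are $M=(2n)^kb$ addresses. At a fixed address the class $H_{u,\beta}$ depends only on the unlabeled points at those positions. Every $H_{u,\beta}$ with $u\subset z_n$ occurs at some address.

**Proof of the lower bound in Theorem 2** Let $s=\lceil1/\lambda\rceil$. The class $\mathcal C^s$ satisfies the growth hypothesis, and there is nothing more to prove if $s>n$. Otherwise suppose that $\mathcal C^s$ is $(k,d,b)$-anchored with $k\le n-s$.

Any $2^{d+1}$ distinct classifiers $f_j$ shatter some $d+1$ points, because the bits $t_j$ can be prescribed freely. So each $H_{u,\beta}$ contains fewer than $2^{d+1}$ of them. By Lemma 5(ii), the class at a fixed address contains $f_\sigma$ with probability at most $2^{d+1}/N+1/(q-1)$. Lemma 5(i) now yields

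$$1-\frac1{q-1}\le M\Big(\frac{2^{d+1}}N+\frac1{q-1}\Big),$$

which is false for large $N$ and $q$. ■

### 3.2 Approximation error of anchored classes

An anchored class that fails to contain $\mathcal C^s$ might still contain classifiers that are almost as good. We rule this out with a ghost sample that is too small to reveal $\sigma$, even together with the anchors. Suppose $r=n-s-k\ge1$, and put

$$\Delta=\sqrt{\frac{\log\Phi_d(r)}{2r}},\qquad\eta=\frac{2^r}{\sqrt N}+\frac1{q-1}.$$

**Lemma 6** *Let $H$ be a nonempty class of VC dimension at most $d$, determined by the unlabeled points at $k$ fixed positions of $z_n$. Then, with expectation over $\theta$ and $z_n$,*

$$\mathbb E\Big(\tfrac12-\Delta-\inf_{h\in H}e(h)\Big)_+\le\eta.$$

**Proof** Draw $r$ further points $x'(i)=(v'(i),t'(i))$ from $\mu_\theta$. For $y\in\{0,1\}^r$ let

$$\varphi(y)=\max_{h\in H}\frac1r\,\#\{i:h(x'(i))=y_i\}.$$

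Put $y^j=(t'_j(1),\dots,t'_j(r))$, so that $y^\sigma$ is the vector of true labels. Let $\mathbb E'$ denote expectation over the $t'(i)$ alone, and set

$$\Psi_j=\mathbb E'\varphi(y^j),\qquad\Psi=2^{-r}\sum_y\mathbb E'\varphi(y).$$

These numbers lie in $[0,1]$ and are functions of the selected sample points and the $v'(i)$.

A supremum of expectations is at most the expectation of the supremum, so

$$1-\inf_{h\in H}e(h)\le\mathbb E[\Psi_\sigma\mid\theta,z_n].$$

By the lemma of Massart (2000), the largest inner product of a uniform sign vector with one of $K$ given vectors in $\{\pm1\}^r$ has mean at most $\sqrt{2r\log K}$. Taking $K=\Phi_d(r)$ gives $\Psi\le\frac12+\Delta$. It therefore suffices to show that $\mathbb E|\Psi_\sigma-\Psi|\le\eta$.

We have

$$\Psi_j-\Psi=\sum_y\mathbb E'\big[\varphi(y)\,(I_{\{y^j=y\}}-2^{-r})\big].$$

For fixed $y$, the functions $I_{\{y^j=y\}}-2^{-r}$, $j\in[N]$, are independent and centered under $\mathbb E'$, and have norm at most one. By Bessel's inequality, the squares of their inner products with $\varphi(y)$ sum to at most one. The Cauchy–Schwarz inequality then gives

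$$\frac1N\sum_{j=1}^N|\Psi_j-\Psi|\le\frac{2^r}{\sqrt N}.$$

At most $k+r=\ell$ draws are involved. By Lemma 5(ii), replacing the average over $j$ by the value at $\sigma$ raises the expectation by at most $1/(q-1)$. ■

**Theorem 7** *Let $r=n-s-k\ge1$ and $\epsilon>0$, and let $\mathcal G$ be any class on $X$ that is $(k,d,b)$-anchored at sample size $n$. There is a distribution for which, with probability at least $1-\epsilon$,*

$$\inf_{f\in\mathcal C^s_{z_n}}e(f)=0\qquad\text{and}\qquad\inf_{f\in\mathcal G_{z_n}}e(f)\ge\frac12-\sqrt{\frac{\log\Phi_d(r)}{2r}}-\epsilon.$$

**Proof** Apply Lemma 6 and Markov's inequality at each address, and use Lemma 5(i). Averaged over $\theta$, the probability of failure is at most $M\eta/\epsilon+1/(q-1)$. Choose $N$ and $q$ to make this at most $\epsilon$, and fix a $\theta$ that does no worse than the average. ■

For a compression scheme $d=0$, and the square root vanishes. With $s=1$ this covers every scheme that retains at most $n-2$ points, whatever finite bound is placed on its side information.

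The same lemma applies to PAC-Bayes bounds with a prior trained on part of the sample, as in Parrado-Hernández et al. (2012). A limitation for priors fixed before the data are seen was proved by Livni and Moran (2020).

**Corollary 8** *Let $k\le n-s-1$, $\kappa<\infty$ and $0<\epsilon<1$. For each $u\in Z^k$ let $\pi_u$ be a prior on classifiers, not depending on the data distribution. There is a distribution for which, with probability at least $1-\epsilon$, the class $\mathcal C^s_{z_n}$ contains a classifier of error zero, while every posterior $Q$ with $\mathrm{KL}(Q\|\pi_u)\le\kappa$ for some $u\subset z_n$ has $\mathbb E_{h\sim Q}\,e(h)\ge\frac12-\epsilon$.*

**Proof** Draw $h_u\sim\pi_u$ in advance for each $u$. Apply Lemma 6 with $d=0$ to $H=\{h_u\}$ at a fixed address, and average over these draws. For $B=\{h:e(h)<(1-\epsilon)/2\}$ this gives $\mathbb E\,\pi_u(B)\le2\eta/\epsilon$.

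As in Theorem 7 we can choose $N$, $q$ and $\theta$ so that, with probability at least $1-\epsilon$, we have $f_\sigma\in\mathcal C^s_{z_n}$ and $\pi_u(B)\le\exp(-(\kappa+\log2)/\epsilon)$ for all $u\subset z_n$. The data processing inequality gives

$$Q(B)\log(1/\pi_u(B))\le\mathrm{KL}(Q\|\pi_u)+\log2.$$

Hence $Q(B)\le\epsilon$, and the mean error under $Q$ is at least $(1-\epsilon)^2/2\ge\frac12-\epsilon$. ■

## 4. Learning problems of VC dimension one

Following Alon et al. (2021), a partial concept class $P$ is a set of $\{0,1\}$-valued functions, each defined on a subset of $X$. A sample is realizable if some member of $P$ is defined at all its points and gives their labels. A set is shattered if each of its labelings is realizable, and this defines the VC dimension of $P$.

**Definition 9** *A data dependent class $\mathcal C$ fits $P$ if, for every realizable sample $z_n$ of any size, some member of $\mathcal C_{z_n}$ has no empirical error.*

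A compression scheme for $P$ must likewise reconstruct a classifier with no empirical error from each realizable sample. We first show that a problem fit by a class of sublinear growth needs no anchors.

**Theorem 10** *Suppose $\mathcal C$ fits $P$ and $\max_{n\le m}S_{n/m}(\mathcal C)=o(m)$. Then a fixed finite set of classifiers fits $P$.*

**Proof** Let $U_n=\bigcup_{z_n}\mathcal C_{z_n}$. Any $K$ distinct members of $U_n$ come from $K$ samples and are distinguished from one another by at most $K-1$ points. Thus $S_{n/m}\ge K$ for $m=K(n+1)$. The hypothesis forces each $U_n$ to be finite.

Fix $n$ so large that the right side of (1) is less than one at $\epsilon=1/3$. Consider a realizable sample and any distribution on its labeled points. Every $n$-sample from this distribution is realizable, so by (1) some member of $U_n$ has error at most $1/3$. By the minimax theorem, some mixture of members of $U_n$ is correct with probability at least $2/3$ at every point of the given sample. Its majority vote makes no error. This vote is a Boolean combination of the members of $U_n$, and there are finitely many such combinations. ■

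### 4.1 Partial concepts from a guessing game

Our remaining examples come from a hat guessing game on a digraph (see Butler et al., 2008). Let $V$ be a finite set of players, forming a digraph with no loops and no cycles of length two. We say that $p$ *sees* $p'$ if $p'\ne p$ and there is **no** arc $p\to p'$. Of any two players, at least one sees the other.

Let $\Gamma=(\{0,1\}^L)^V$, and let $E$ have basis $\{\delta_g:g\in\Gamma\}$. A *deal* is a random experiment with finitely many outcomes. It produces a uniform $g\in\Gamma$ and, for each player $p$, a list $\Lambda_p$ of at most $w$ vectors of $E$. The *tag* of $p$ is

$$\tau_p=\big(p,\ (g_{p'})_{p\text{ sees }p'},\ \Lambda_p\big).$$

The points of $X$ are the pairs $(\tau,a)$, where $\tau$ is a possible tag and $a$ is a binary string of length less than $L$. If $\tau$ names the player $p$, let $f_g(\tau,a)$ be bit number $|a|+1$ of $g_p$. Each outcome of the deal defines a partial concept, namely the restriction of $f_g$ to the $|V|L$ points $(\tau_p,a)$ with $a$ a proper prefix of $g_p$. Let $P$ be the set of these concepts.

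The point $(\tau,a)$ of player $p$ carries the list in $\tau$ and two further vectors $\delta_{g^0},\delta_{g^1}$. Here $g^y$ gives the players seen by $p$ the strings recorded in $\tau$, gives $p$ the string $a\,y\,0\cdots0$, and gives the zero string to everyone else. This defines a span class $\mathcal C$ of width $w+2$ and block size one.

We use two properties that a deal may have.

- *Recovery.* In every outcome and for every nonempty $I\subseteq V$, either some member of $I$ sees all other members, or the span of the lists of $I$ contains $\delta_{g'}$ for some $g'$ agreeing with $g$ on $I$.
- *$c$-privacy.* For every $T\subseteq V$ with $|T|\le c$ there is a player $p\notin T$ such that $g_p$ is independent of $\big(\tau_p,(\tau_{p'},g_{p'})_{p'\in T}\big)$.

**Lemma 11** *(i) $P$ has VC dimension at most one.*

*(ii) If the deal has the recovery property, then $\mathcal C$ fits $P$.*

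*(iii) Suppose the deal is $c$-private, $n\ge|V|L$ and $b\,n^c<2^L$. Then for $k\le c$ no $(k,0,b)$-anchored class fits all realizable $n$-samples.*

**Proof** (i) Take two distinct points in the domain of one concept. If they belong to different players, one tag records the other player's string. If they belong to the same player, one prefix properly extends the other. In either case one of the two labels is the same in all concepts defined at both points, so the pair is not shattered.

(ii) Let $I$ be the set of players occurring in a realizable sample. If their lists span a suitable $\delta_{g'}$, then $f_{g'}$ is in the class and makes no error. Otherwise some $p\in I$ sees the rest of $I$. Take the sample point of $p$ with the longest prefix, and let $y$ be its label. This point carries $\delta_{g^y}$, and $f_{g^y}$ makes no error.

(iii) List the labeled points of the random concept by player and prefix length, repeating the last point until there are $n$. Fix $k$ positions and a value of $\beta$. The set $T$ of players at these positions is not random. Let $p$ be the player supplied by privacy.

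The classifier $h\in H_{u,\beta}$ is determined by $(\tau_{p'},g_{p'})_{p'\in T}$. Given $h$ and $\tau_p$, exactly one value of $g_p$ makes $h$ correct at all $L$ points of $p$, since each bit must equal the value of $h$ at the preceding prefix. So $h$ is correct on the sample with probability at most $2^{-L}$. There are at most $b\,n^c$ choices of positions and $\beta$. Hence some outcome defeats all of them. ■

### 4.2 A linear shatter coefficient

We need a digraph of large girth in which every small set has a common out-neighbor. Such digraphs were first obtained by Anbalagan et al. (2015) from a theorem in additive number theory. To have an explicit size we give a direct construction. It is a many-level version of the bounded labeling scheme of Alon et al. (2015).

**Lemma 12** *For $c\ge2$ there is a digraph on at most $2^{2(c+2)c^{c+1}}$ vertices with no closed walk of length between $1$ and $c+1$, in which every set of at most $c$ vertices has a common out-neighbor.*

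**Proof** Let $R=1+c+\dots+c^{c+1}\le2c^{c+1}$. A vertex is a tuple $(A_0,\dots,A_{c+1})$ of subsets of $[R]$ with $|A_0|=1$, and with $|A_j|\le c^j$ and $A_0\cap A_j=\emptyset$ for $j\ge1$. Draw an arc $A\to A'$ when $A_j\subseteq A'_{j+1}$ for $0\le j\le c$. A closed walk of length $j\le c+1$ through $A$ would give $A_0\subseteq A_j$, which is excluded.

Given at most $c$ vertices, let $A'_{j+1}$ be the union of their sets $A_j$, for $0\le j\le c$. These unions have the permitted sizes and together contain at most $R-1$ elements. Let $A'_0$ consist of an element outside all of them. Then $A'$ is a common out-neighbor. ■

**Theorem 13** *On a countable domain there are a partial concept class $P$ of VC dimension one and a span class $\mathcal C$ fitting $P$ with the following properties.*

*(i) $S_{n/m}(\mathcal C)\le3m+1$ for all $n\le m$.*

*(ii) Every compression scheme for $P$ that uses at most $\sqrt n/2$ bits of side information on $n$-samples retains, on some $n$-sample, at least*

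$$(1-o(1))\frac{\log\log n}{\log\log\log n}$$

*points.*

*(iii) For no fixed $k,d,b$ is $P$ fit by a class that is $(k,d,b)$-anchored at every sample size.*

**Proof** For a large $n$ let $L=\lfloor\sqrt n\rfloor$, and let $c$ be the largest integer with $2^{2(c+2)c^{c+1}}\le L$. Then $c=(1+o(1))\log\log n/\log\log\log n$. Take the digraph of Lemma 12, so that $|V|L\le n$.

We share $\delta_g$ by Shamir's scheme. Choose a power of two $q>|V|$ and distinct nonzero elements $\alpha_p\in\mathbb F_q$. Let $\rho_1,\dots,\rho_{c+1}$ be uniform in the $\mathbb F_q$-span of the basis of $E$, independently of each other and of $g$. The list of $p$ is the single vector

$$\delta_g+\sum_{i=1}^{c+1}\alpha_p^i\rho_i.$$

By Lagrange interpolation, any $c+2$ of these vectors have $\delta_g$ in their span. Any $c+1$ or fewer are jointly uniform and independent of $g$, because the corresponding rows $(\alpha_p,\dots,\alpha_p^{c+1})$ are linearly independent.

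Recovery holds for $|I|\ge c+2$ by interpolation. If $|I|\le c+1$, the digraph induced on $I$ is acyclic. It then has a vertex with no outgoing arc, and this player sees the rest of $I$.

For privacy, let $p$ be a common out-neighbor of $T$. Then $p\notin T$, and no member of $T\cup\{p\}$ sees $p$. The data in the privacy condition are therefore functions of the strings other than $g_p$ and of at most $c+1$ shares. They are independent of $g_p$.

A scheme with at most $c$ points and $\sqrt n/2$ bits has $b\le(c+1)2^{\sqrt n/2+1}$, so $b\,n^c<2^L$ for large $n$. By Lemma 11(iii) it fails on some realizable $n$-sample.

Now take the disjoint union of these constructions over all large $n$. Extend each $f_g$ by zero outside its own piece, leave each partial concept undefined there, and form the direct sum of the vector spaces. Every realizable sample lies in one piece. Thus the union has VC dimension at most one, is fit by a span class of width three, and satisfies (ii). Its dimension is not zero, since then one classifier would fit it. Lemma 4 gives (i).

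For (iii) we use the theorem of Moran and Yehudayoff (2016): every class of classifiers of VC dimension $d$ has a compression scheme with $2^{O(d)}$ points and bits, for samples of all sizes. Applying it to each $H_{u,\beta}$, and recording $u$ and $\beta$ as well, would give a scheme of bounded size for $P$. This contradicts (ii). ■

### 4.3 The largest possible compression size

Boosting a learner that uses a constant number of examples compresses any partial class of VC dimension one to $O(\log n)$ points (see Alon et al., 2021). Lower bounds of this order are available by counting (Pabbaraju, 2026), for problems that require superpolynomially many classifiers. We show that the same order is reached with a shatter coefficient below the bound $(2n)^2$ that Cannon et al. obtain for a single sphere. Here the example depends on $n$.

**Theorem 14** *For every sufficiently large $n$ there is a partial concept class of VC dimension one that is fit by a span class with $S_{n/m}\le nm+1$ for all $m\ge n$, and for which every compression scheme with at most $\sqrt n/2$ bits of side information retains at least $(\frac12-o(1))\log_2n$ points of some $n$-sample.*

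**Proof** Let $L=\lfloor\sqrt n\rfloor$. Take $c+1$ colors with $c^32^c$ players of each, where $c$ is as large as possible subject to $|V|\le L$. Then $c=(\frac12-o(1))\log_2n$.

Following Erdős (1963), orient each pair of players at random. A set $T$ of at most $c$ players misses some color. The probability that no player of its first missing color is a common out-neighbor of $T$ is at most $(1-2^{-c})^{c^32^c}\le e^{-c^3}$. There are $e^{O(c^2)}$ such sets. We may therefore fix a tournament in which every such $T$ has a common out-neighbor whose color does not occur in $T$.

We now define the deal, working in the $\mathbb F_2$-span of the basis of $E$. For a nonempty set $B$ of colors, let $g[B]$ agree with $g$ on the players with color in $B$ and be zero elsewhere. Given $g$, do the following independently for each $B$.

1. Choose vectors $(\rho_{B,\gamma})_{\gamma\in B}$ uniformly subject to $\sum_{\gamma\in B}\rho_{B,\gamma}=\delta_{g[B]}$.
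2. For each player $p$ with color $\gamma\in B$, choose $\alpha_{B,p}$ uniformly and independently, and put $\alpha'_{B,p}=\alpha_{B,p}+\rho_{B,\gamma}$.
3. Give $\alpha_{B,p}$ to $p$, and give $\alpha'_{B,p}$ to every player who sees $p$.

The span class has width at most $2^{c+1}|V|+2\le|V|^2\le n$, and Lemma 4 gives the stated coefficient.

To check recovery, note that in a tournament a member of $I$ who is seen by no other member sees all the others. If there is no such member, let $B$ be the set of colors in $I$. For each $p\in I$ the lists of $I$ contain both $\alpha_{B,p}$ and $\alpha'_{B,p}$. Their span therefore contains every $\rho_{B,\gamma}$, and hence $\delta_{g[B]}$. The assignment $g[B]$ agrees with $g$ on $I$.

To check privacy, let $p$ be a common out-neighbor of $T$ whose color $\gamma$ does not occur in $T$. No member of $T\cup\{p\}$ sees $p$. It therefore suffices to show that the conditional law of their lists, given $g$, does not depend on $g_p$. By independence we may consider each $B$ separately.

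If $\gamma\notin B$, then $g[B]$ does not involve $g_p$. Suppose $\gamma\in B$. The players in $T\cup\{p\}$ do not hold $\alpha'_{B,p}$, and they do not hold $\alpha_{B,p'}$ for any other $p'$ of color $\gamma$. So they hold at most one vector from each pair belonging to a player of color $\gamma$. These vectors are jointly uniform and independent of the $\rho$'s and of all other pairs. Their remaining vectors for this $B$ are functions of $(\rho_{B,\gamma'})_{\gamma'\ne\gamma}$ and of the $\alpha$'s of other colors, which are jointly uniform whatever $g$ is. This proves privacy.

As in Theorem 13, we have $b\,n^c<2^L$ for large $n$, and Lemma 11 completes the proof. ■

## 5. Consequences for the framework

The examples show how far the counting method of Cannon et al. can be from the truth. For $\mathcal C^1$ the coefficient $S_{n/2n}$ is at most $2n+1$. Any use of (2) needs $k\ge n$ and so gives at least $(2n)^n$. With $s=\lceil n/2\rceil$, the coefficient $S_{n/2n}(\mathcal C^s)$ is at most five, although more than half of the sample must be kept.

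Their other general estimate, $S_{n/m}\le m^{VC_m}+1$ for $z$-increasing classes, does not recover the linear growth either. The $m$ points $(\delta_{j,1},t^{(j)})$ admit $f_1,\dots,f_m$ into $\mathcal C^1$. For suitable $t^{(j)}$ these classifiers shatter $\lfloor\log_2m\rfloor$ of the points, so that estimate is superpolynomial.

It follows that inequality (1) has applications that compression bounds cannot reproduce at the same sample size. On the distributions of Theorem 7, it shows that empirical risk minimization over $\mathcal C^1$ has error $O(\sqrt{\log n/n})$ with high probability. The minimization needs only Gaussian elimination and a comparison of at most $n+1$ classifiers. These distributions depend on $n$ and on the competing scheme, so we make no claim about a fixed distribution as $n$ grows.

Two questions remain open. For a single learning problem fit by a class with linear shatter coefficient, we have shown that the worst compression size is at least of order $\log\log n/\log\log\log n$, while boosting gives $O(\log n)$. We do not know where the truth lies. Also, our results exclude a characterization of polynomial coefficients by anchors and VC classes, but they leave room for one of another kind. Such a characterization would have to cover span classes, whose coefficient is small because of linear dimension.
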